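# A COUNTING PROOF OF THE CONVERGENCE RATES OF NESTED HSIC ESTIMATORS FOR CHAINED NUMERICAL MODELS

Claude

*Autonomous unpublished manuscript*

**Abstract.** When two numerical models are chained, the parameters of the second one can be screened by averaging the Hilbert–Schmidt independence criterion (HSIC) over the parameters of the first one. Baldé, Sarazin, Marrel, Damblin and Bouloré proposed four nested Monte Carlo estimators of this average. Their main result gives the sign, bias, consistency and convergence rate of each estimator. In this work, we prove that result in full by an elementary argument. The squared error is expanded once, and the products that can have nonzero expectation are counted. This yields the four rates together, without any result on U- or V-statistics. We also revisit the accompanying characterization of independence. One of its implications is false as published, so we give a counterexample and prove the corrected statement.

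**Mathematics Subject Classification.** 62H20, 62G05, 62G20, 65C05.

*Keywords and phrases:* Hilbert–Schmidt independence criterion, global sensitivity analysis, chained numerical models, nested Monte Carlo, conditional independence.

## 1. Introduction

Numerical simulators usually depend on parameters that must be calibrated against experiments [1]. Since calibration becomes harder as the parameters become more numerous, it is often preceded by a screening step. The Hilbert–Schmidt independence criterion (HSIC) [2] is a common tool for this purpose, because it can be estimated from one Monte Carlo sample and accepts very general outputs [3].

Baldé et al. [4] extended this approach to a chain of two models. They compute the HSIC between a downstream parameter and the output for each value $\boldsymbol\lambda$ of the upstream parameters, and then average over $\boldsymbol\lambda$. The average is estimated from $m$ upstream draws with $n$ downstream draws each. The downstream draws are either renewed or reused, and the HSIC is estimated by either a U- or a V-statistic. The properties of the four resulting estimators form the main theorem of that paper (Prop. 4.5 and Tab. 2 in [4]).

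The only proof of this theorem known to us is the original one, which builds on Fellmann et al. [5]. It symmetrizes the integrand, quotes Hoeffding's variance bound for U-statistics, and establishes an explicit version of a moment comparison between U- and V-statistics from [6]. The four estimators are then treated in turn, by conditioning and by inserting intermediate estimators (Appendices B and E.2 in [4]).

The goal of this paper is to remove all of these steps. Each estimation error is an average of bounded terms. The product of two such terms has mean zero if they are independent and at least one is centered. The mean square error (MSE) is therefore bounded by a constant times the fraction of the remaining pairs, and a union bound evaluates this fraction.

The ingredients are classical. Sorting pairs of index tuples by their overlap is how Hoeffding [7] computed the variance of a U-statistic, and the same device applies to two-sample [8] and incomplete [9] U-statistics. The rarity of tuples with a repeated index is the usual explanation for the small bias of a V-statistic [2, 6]. Our contribution is to see that one count, made on the whole nested sum, handles both sampling levels, both designs and the bias.

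The paper is organized as follows. Section 2 fixes the notation for the HSIC. Section 3.1 defines the averaged index and corrects the description of its zeros given in Proposition 4.1 of [4]. Section 3.2 states the main result, and Section 4 concludes. The proofs are in Appendix A. The new proof of the main result is Appendix A.2, which can be read independently of Appendix A.1.

## 2. Background on the HSIC

Let $K$ and $L$ be fixed, bounded, measurable, positive definite kernels on separable metric spaces $\mathcal X$ and $\mathcal Y$, and put
$$M:=\sup|K|\,\sup|L|.$$
Their reproducing kernel Hilbert spaces (RKHSs) are denoted by $\mathcal H_K$ and $\mathcal H_L$. The *mean embedding* of a probability measure $P$ in an RKHS is the element $\mu_P$ such that $\langle w,\mu_P\rangle=\int w\,\mathrm dP$ for all $w$ in that space. A kernel is *characteristic* if $P\mapsto\mu_P$ is injective.

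For a pair $(X,Y)$ with law $P$ and marginals $P_X$ and $P_Y$, the HSIC is
$$\mathrm{HSIC}(X,Y):=\|\mu_P-\mu_{P_X\otimes P_Y}\|^2_{\mathcal H_K\otimes\mathcal H_L}=\int\eta\,\mathrm dP^{\otimes4},\tag{2.1}$$
where, writing $z_a=(x_a,y_a)$,
$$\eta(z_1,z_2,z_3,z_4):=K(x_1,x_2)\big[L(y_1,y_2)+L(y_3,y_4)-2L(y_1,y_3)\big].\tag{2.2}$$
The second equality in (2.1) is the expansion of the squared norm [2]. The three terms of $\eta$ integrate to $\|\mu_P\|^2$, $\|\mu_{P_X\otimes P_Y}\|^2$ and $-2\langle\mu_P,\mu_{P_X\otimes P_Y}\rangle$, respectively. Note that $|\eta|\le4M$.

## 3. Measuring sensitivity under two levels of uncertainty

### 3.1. Definition and meaning of the averaged index

Let $\boldsymbol\Lambda$ and $\boldsymbol\Theta=(\Theta_1,\dots,\Theta_p)$ be independent random vectors, representing the upstream and downstream parameters. The chained model is a measurable function $f$ with values in $\mathcal Y$. We write $G:=f(\boldsymbol\Theta,\boldsymbol\Lambda)$ and $G_{\boldsymbol\lambda}:=f(\boldsymbol\Theta,\boldsymbol\lambda)$. Fix $j\in\{1,\dots,p\}$ and let $\mathcal X$ be the domain of $\Theta_j$. The index studied in [4] is
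$$\mathscr H_j:=\int\mathrm{HSIC}(\Theta_j,G_{\boldsymbol\lambda})\,\mathrm d\mathbb P_{\boldsymbol\Lambda}(\boldsymbol\lambda).\tag{3.1}$$

**Proposition 3.1.** *If $K$ and $L$ are characteristic, then*
$$\mathscr H_j=0\iff\Theta_j\perp\!\!\!\perp G_{\boldsymbol\lambda}\ \text{ for }\mathbb P_{\boldsymbol\Lambda}\text{-almost every }\boldsymbol\lambda\iff\Theta_j\perp\!\!\!\perp(G,\boldsymbol\Lambda).\tag{3.2}$$
*In particular, $\mathscr H_j=0$ implies $\Theta_j\perp\!\!\!\perp G$.*

This statement is not new. It specializes the known relation between the conditional HSIC and conditional independence (see Sect. 4.2 in [10], where the average (3.1) also appears, and Sect. 5.2 in [11]). A complete proof is included in Appendix A.1.

**Remark 3.2.** Proposition 4.1 of [4] also asserts that $\Theta_j\perp\!\!\!\perp G$ implies $\mathscr H_j=0$. This implication is false. Let $\Theta_1$ and $\Lambda$ be independent and uniform on $[0,1)$, and take
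$$G=(\Theta_1+\Lambda)\bmod1.$$
Given $\Theta_1$, the output is uniform, so $\Theta_1\perp\!\!\!\perp G$. However, $\Theta_1=(G-\Lambda)\bmod1$ is not independent of $(G,\Lambda)$. By Proposition 3.1, $\mathscr H_1>0$ for all characteristic kernels.

The step that fails in [4] is equation (E.29), where independence of two vectors is deduced from pairwise independence of their components. The estimation result is unaffected. Moreover, (3.2) matches the screening objective of [4], which is to discard a parameter only if it is uninfluential across the upstream values.

### 3.2. Estimation from a nested design

Let $m\ge1$ and $n\ge4$. Draw an i.i.d. sample $\boldsymbol\Lambda^{(1)},\dots,\boldsymbol\Lambda^{(m)}$ from $\mathbb P_{\boldsymbol\Lambda}$. Independently of it, generate $\boldsymbol\Theta^{(kl)}$, for $1\le k\le m$ and $1\le l\le n$, in one of two ways.

- **(S1) Renewed samples.** The $mn$ vectors $\boldsymbol\Theta^{(kl)}$ are i.i.d. with law $\mathbb P_{\boldsymbol\Theta}$.
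- **(S2) Shared sample.** One sets $\boldsymbol\Theta^{(kl)}=\boldsymbol\Theta^{(l)}$ for every $k$, where $\boldsymbol\Theta^{(1)},\dots,\boldsymbol\Theta^{(n)}$ are i.i.d. with law $\mathbb P_{\boldsymbol\Theta}$.

The observations are
$$Z^{(kl)}:=\Big(\Theta_j^{(kl)},\,f\big(\boldsymbol\Theta^{(kl)},\boldsymbol\Lambda^{(k)}\big)\Big).$$
There are also two choices for a set $\mathcal I$ of tuples $\boldsymbol i=(i_1,\dots,i_4)$.

- **(U)** $\mathcal I$ consists of the tuples in $\{1,\dots,n\}^4$ with four distinct entries.
- **(V)** $\mathcal I=\{1,\dots,n\}^4$.

The four combinations give the four estimators
$$\widehat{\mathscr H}_j:=\frac1{m\,|\mathcal I|}\sum_{k=1}^m\sum_{\boldsymbol i\in\mathcal I}\eta\big(Z^{(ki_1)},\dots,Z^{(ki_4)}\big).\tag{3.3}$$
These are exactly the estimators (4.18) of [4]. Indeed, averaging the three terms of (2.2) over $\mathcal I$ gives formula (C.11) of that paper under (U), and formula (C.13) under (V).

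**Theorem 3.3** (Prop. 4.5 in [4], with explicit constants)**.** *For bounded kernels $K$ and $L$, the estimators (3.3) have the properties listed in Table 1. In particular,*
$$\mathbb E\Big[\big(\widehat{\mathscr H}_j-\mathscr H_j\big)^2\Big]\le64M^2\,\varepsilon_{m,n},\tag{3.4}$$
*and all four are consistent as $m,n\to\infty$.*

TABLE 1. Sign, bias and error of the estimators, numbered as in [4]. The symbol ✓ means that the property always holds, and ✗ that it fails for some model.

| Estimator | Non-negative | Unbiased | $\varepsilon_{m,n}$ | MSE rate |
|---|:-:|:-:|---|---|
| 1: (S1), (U) | ✗ | ✓ | $\frac1m$ | $\mathcal O\left(\frac1m\right)$ |
| 2: (S1), (V) | ✓ | ✗ | $\frac1m+\frac{36}{n^2}$ | $\mathcal O\left(\frac1m+\frac1{n^2}\right)$ |
| 3: (S2), (U) | ✗ | ✓ | $\frac1m+\frac{16}n$ | $\mathcal O\left(\frac1m+\frac1n\right)$ |
| 4: (S2), (V) | ✓ | ✗ | $\frac1m+\frac{16}n+\frac{36}{n^2}$ | $\mathcal O\left(\frac1m+\frac1n\right)$ |

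The proof is given in Appendix A.2. The kernels need not be characteristic, and no relation between $m$ and $n$ is required.

**Remark 3.4.** The statement in [4] concerns orders of magnitude, and we have not optimized the constants. Each summand of $\varepsilon_{m,n}$ counts one kind of pair of terms in (3.3). The summand $1/m$ counts pairs sharing an upstream draw, $16/n$ counts pairs sharing a reused downstream draw, and $36/n^2$ counts pairs in which both terms may be biased.

## 4. Conclusions and perspectives

The four convergence rates of [4] follow from one expansion of a square and a union bound. The argument needs no variance inequality, no comparison between U- and V-statistics, and no separation of bias from variance. With characteristic kernels, the estimated index vanishes exactly when $\Theta_j$ is independent of the pair $(G,\boldsymbol\Lambda)$. This is therefore the null hypothesis of the tests built on it.

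Like the original proof, ours assumes fixed kernels and Monte Carlo sampling. Bandwidths selected from the same data and Latin hypercube designs create additional dependence between the terms of (3.3), and would require further work.

## Appendix A. Proofs

### A.1 Proof of Proposition 3.1

*Proof.* We first recall why $\mathrm{HSIC}(X,Y)=0$ if and only if $X\perp\!\!\!\perp Y$. The argument is due to Lyons [12] (see also [13, 14]). Independence clearly makes (2.1) vanish.

For the converse, note that a finite signed measure of total mass zero must vanish if it annihilates the RKHS of a characteristic kernel. Otherwise its normalized positive and negative parts would be distinct probability measures with the same embedding. If the HSIC is zero, then $\operatorname{Cov}(u(X),v(Y))=0$ for all $u\in\mathcal H_K$ and $v\in\mathcal H_L$. Hence the signed measure $B\mapsto\operatorname{Cov}(u(X),\mathbf 1_B(Y))$ vanishes for each $u$. In turn, $A\mapsto\operatorname{Cov}(\mathbf 1_A(X),\mathbf 1_B(Y))$ vanishes for each $B$, which is independence.

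Since the integrand in (3.1) is non-negative, the first equivalence in (3.2) follows.

For the second, put $d_{A,B}(\boldsymbol\lambda):=\operatorname{Cov}(\mathbf 1_A(\Theta_j),\mathbf 1_B(G_{\boldsymbol\lambda}))$. As $\boldsymbol\Theta\perp\!\!\!\perp\boldsymbol\Lambda$, Fubini's theorem gives, for all Borel sets $A$, $B$ and $C$,
$$\operatorname{Cov}\big(\mathbf 1_A(\Theta_j),\,\mathbf 1_B(G)\mathbf 1_C(\boldsymbol\Lambda)\big)=\int_Cd_{A,B}\,\mathrm d\mathbb P_{\boldsymbol\Lambda}.\tag{A.1}$$
Thus $\Theta_j\perp\!\!\!\perp(G,\boldsymbol\Lambda)$ if and only if each $d_{A,B}$ vanishes almost everywhere. This certainly holds if $\Theta_j\perp\!\!\!\perp G_{\boldsymbol\lambda}$ for almost every $\boldsymbol\lambda$. Conversely, suppose it holds, and let $A$ and $B$ range over countable $\pi$-systems generating the Borel sets of $\mathcal X$ and $\mathcal Y$. Outside one null set, all the corresponding $d_{A,B}(\boldsymbol\lambda)$ vanish, and so $\Theta_j\perp\!\!\!\perp G_{\boldsymbol\lambda}$. □

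### A.2 Proof of Theorem 3.3

*Proof.* The error $\widehat{\mathscr H}_j-\mathscr H_j$ is the average of the variables
$$\xi_{k,\boldsymbol i}:=\eta\big(Z^{(ki_1)},\dots,Z^{(ki_4)}\big)-\mathscr H_j,\qquad 1\le k\le m,\quad\boldsymbol i\in\mathcal I.$$
Since $|\eta|\le4M$, we have $|\xi_{k,\boldsymbol i}|\le8M$.

**Unbiasedness and non-negativity.** If $\boldsymbol i$ has distinct entries, then $\boldsymbol\Lambda^{(k)},\boldsymbol\Theta^{(ki_1)},\dots,\boldsymbol\Theta^{(ki_4)}$ are independent under either design. Hence $\mathbb E[\xi_{k,\boldsymbol i}]=0$ by (2.1), (3.1) and Fubini's theorem. In particular, Estimators 1 and 3 are unbiased. Under (V), the average over $\boldsymbol i$ in (3.3) is the squared norm (2.1) for the empirical law of $Z^{(k1)},\dots,Z^{(kn)}$. Estimators 2 and 4 are therefore non-negative.

**The four rates.** Expanding the square gives
$$\mathbb E\Big[\big(\widehat{\mathscr H}_j-\mathscr H_j\big)^2\Big]=\frac1{(m|\mathcal I|)^2}\sum_{(k,\boldsymbol i)}\sum_{(k',\boldsymbol i')}\mathbb E\big[\xi_{k,\boldsymbol i}\,\xi_{k',\boldsymbol i'}\big].\tag{A.2}$$
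We set aside three kinds of pairs.

- **(a)** $k=k'$. These form a fraction $1/m$ of all pairs.
- **(b)** The design is (S2), and $\boldsymbol i$ and $\boldsymbol i'$ have an entry in common. Each entry of a uniformly chosen tuple in $\mathcal I$ is uniform on $\{1,\dots,n\}$. Each of the 16 equalities $i_a=i'_b$ thus holds for a fraction $1/n$ of the pairs, for a total of at most $16/n$.
- **(c)** Both $\boldsymbol i$ and $\boldsymbol i'$ have a repeated entry. This happens only under (V). There, each of the 6 equalities $i_a=i_b$ with $a<b$ holds for a fraction $1/n$ of the tuples, so these pairs form a fraction at most $(6/n)^2$.

Outside (a) and (b), the variables $\xi_{k,\boldsymbol i}$ and $\xi_{k',\boldsymbol i'}$ are functions of disjoint sets of independent draws, and so are independent. Outside (c), at least one of them has mean zero. Consequently, every term of (A.2) vanishes except for the pairs set aside. These form a fraction at most $\varepsilon_{m,n}$, and each of their terms is at most $(8M)^2$. This proves (3.4), and consistency follows from Markov's inequality.

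**The entries marked ✗.** One example covers all four. Let $\boldsymbol\Theta$ be uniform on $[-1,1]^2$, $j=1$ and $f(\boldsymbol\theta,\boldsymbol\lambda)=\theta_2$, so that $\mathscr H_1=0$. Take $K(x,x')=L(x,x')=\operatorname{sgn}(x)\operatorname{sgn}(x')$, and put $(s_1,\dots,s_n)=(1,1,-1,\dots,-1)$. Under either design, the event
$$\operatorname{sgn}\Theta_1^{(kl)}=\operatorname{sgn}\Theta_2^{(kl)}=s_l\quad\text{for all }k,l$$
has positive probability. Since $\mathcal I$ is invariant under permutations of the four positions, on this event
$$\widehat{\mathscr H}_1=\frac1{|\mathcal I|}\sum_{\boldsymbol i\in\mathcal I}\big(1+s_{i_1}s_{i_2}s_{i_3}s_{i_4}-2s_{i_2}s_{i_3}\big)=\frac1{|\mathcal I|}\sum_{\boldsymbol i\in\mathcal I}(1-s_{i_1}s_{i_2})(1-s_{i_3}s_{i_4})>0.$$
Indeed, all terms of the last sum are non-negative, and the term $\boldsymbol i=(1,3,2,4)$ equals 4. Estimators 2 and 4, being non-negative, thus have positive mean and are biased. Estimators 1 and 3, having mean zero, must be negative with positive probability. □
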